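\documentclass[12pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Definition, parent=section, style=definition]{definition}
\declaretheorem[name=Claim, parent=section]{claim}

\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}

\title{On Truthful, Non-bossy, and Neutral Mechanisms for Strict Preferences: A Short Proof of the Serial-Quota Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study deterministic mechanisms that allocate indivisible goods without money and may leave some goods unallocated. Preferences over bundles are strict and monotone, and come from a class that contains the lexicographic preferences and is closed under renaming the goods. Babaioff and Manaker Morag proved that in this setting a mechanism is truthful, non-bossy, and neutral exactly when it is a serial-quota mechanism: the agents are served in a fixed order, and each takes a fixed number of the remaining goods. Their proof uses Pareto-efficiency on the lexicographic domain, a Control Lemma, an induction on the number of agents, and a reduction for unallocated goods. Is this machinery needed?

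We give a short, self-contained proof of the full theorem that uses none of it. The proof consists of the standard monotonicity lemma and three applications of that lemma. The main idea is to show at the outset that each agent always receives the same number of goods, after which only bundles of equal size have to be compared.
\end{abstract}

\section{Introduction}\label{sec:intro}

When indivisible goods are divided without payments, there are few known ways to give agents an incentive to report their preferences truthfully. The simplest is a \emph{serial-quota mechanism}. An order of the agents and a quota for each of them are fixed in advance, and each agent in turn takes her favorite set of remaining goods within her quota. When preferences are strict, such a mechanism is \emph{truthful}, as no agent can gain by misreporting. It is \emph{non-bossy}, as an agent cannot change the bundles of others while keeping her own. It is also \emph{neutral}, as the names of the goods play no role.

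Babaioff and Manaker Morag~\cite{BM24} proved the converse for a wide family of classes of strict preferences, with any number of agents and with no efficiency assumption. They deduced that mechanisms with these three properties have very poor fairness guarantees for additive valuations.

The statement of their theorem is simple, but its proof is long. It begins with lexicographic preferences and mechanisms that allocate every good. There, an analysis of trading cycles yields Pareto-efficiency, and arguments adapted from Hatfield~\cite{Hatfield09} yield the characterization. A Control Lemma then identifies a first picker for general preferences. This agent is removed, the three properties are verified for the mechanism that remains, and induction is applied. Finally, unallocated goods are handled by adding a dummy agent. This raises the following question.

\begin{quote}
\emph{Can the characterization be derived directly from the three properties?}
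\end{quote}

\subsection{Our Main Result: A Short Proof of the Characterization}

We give a direct proof of the main theorem of~\cite{BM24}, under the same assumptions. The definitions are in Section~\ref{sec:model}.

\begin{restatable}[Babaioff and Manaker Morag~\cite{BM24}]{theorem}{mainthm}\label{thm:main}
Let $\PP$ be a permutations-closed class of strict and monotone preferences over the subsets of a finite set $\MM$ of goods, and suppose that $\PP$ contains all lexicographic preferences. A deterministic allocation mechanism for $n$ agents with preferences in $\PP$, which may leave goods unallocated, is truthful, non-bossy, and neutral if and only if it is a serial-quota mechanism.
\end{restatable}

\paragraph{Proof outline.}
Our only tool is the standard fact that a truthful and non-bossy mechanism is \emph{monotone}: its outcome does not change under a \emph{push-up}, that is, a change of reports in which no bundle overtakes the one an agent holds (Lemma~\ref{lem:mono}). In particular, two profiles with a common push-up have the same outcome. We apply monotonicity three times.
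\begin{enumerate}
\item \emph{Each agent always receives the same number of goods} (Lemma~\ref{lem:quota}). Given two outcomes, we rename the goods in one of them so that the two bundles of every agent are nested. The two profiles then have a common push-up.
\item \emph{If all agents report the same lexicographic preference, they receive consecutive blocks of goods, and the unallocated goods come last} (Lemma~\ref{lem:blocks}). Otherwise, a renaming of two or three goods changes the outcome, although the old and new profiles have a common push-up.
\item \emph{The mechanism serves the agents in the order of these blocks} (Section~\ref{sec:final}). Given any profile, list the goods in the order in which the serial-quota mechanism hands them out. By the first step, the given profile is a push-up of the profile in which everyone reports this list.
\end{enumerate}

\subsection{Implications of Our Main Result}

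The results of~\cite{BM24} on cardinal valuations, maximin shares, and envy-freeness up to one good rely on the ordinal characterization only through the statement of Theorem~\ref{thm:main}. Our proof can therefore replace the original one in all of them. It also shows that neutrality is needed only at the profiles in which all agents report the same lexicographic preference (Corollary~\ref{cor:weak}).

\subsubsection{Technical Contributions}

\paragraph{Quotas First.}
Constant bundle sizes also appear in~\cite{BM24}, as a consequence of the complete characterization for lexicographic preferences. We prove them directly, before anything else is known about the mechanism. This matters because monotonicity only needs to be checked against bundles that an agent can actually receive. An arbitrary profile is usually not a push-up of an identical lexicographic profile with respect to \emph{all} bundles, since an agent may prefer a large set of unpicked goods to the set she picked. Once sizes are fixed, such sets are irrelevant. The passage to general preferences then takes one paragraph, which replaces the Control Lemma, the induced mechanisms, and the induction.

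\paragraph{Consecutive Blocks without Pareto-efficiency.}
For mechanisms that allocate every good, Lemma~\ref{lem:blocks} is proved in~\cite{BM24}, following~\cite{Hatfield09}, by first establishing Pareto-efficiency and then following a chain of deviations. We construct a single auxiliary profile instead. The same profile deals with unallocated goods, so no dummy agent is needed.

\subsection{Future Work}

We do not address the questions raised in~\cite{BM24} about preferences with ties, or about dropping neutrality or non-bossiness. The proof does isolate the role of the last two assumptions: non-bossiness enters only through Lemma~\ref{lem:mono}, and neutrality only through Equation~\eqref{eq:neutral}.

\subsection{Related Work}

\subsubsection{Mechanism Design for Indivisible Goods}

Svensson~\cite{Svensson99} showed that when each agent receives one good, truthfulness, non-bossiness, and neutrality characterize serial dictatorships. The plan of reading the order of the agents from a profile of identical preferences, and carrying it to all other profiles by monotonicity, goes back to his proof. Our third step follows this plan, as do arguments in~\cite{Hatfield09, HL15, BM24, CY26}. The monotonicity property is that of Maskin~\cite{Maskin99}, and its derivation from truthfulness and non-bossiness is well known~\cite{Svensson99, Papai01, Hatfield09}. The term ``push-up'', and the use of lexicographic reports that rank an agent's own bundle first, are taken from~\cite{BM24}.

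For agents who may receive several goods, serial-quota mechanisms were characterized under efficiency assumptions by P\'apai~\cite{Papai00}, by Hatfield~\cite{Hatfield09} for responsive preferences and equal quotas, and by Hosseini and Larson~\cite{HL15} for lexicographic preferences and given quotas.

\subsubsection{Fair Allocation of Indivisible Goods}

Amanatidis et al.~\cite{ABCM17} characterized the truthful mechanisms that divide all goods between two additive agents, without assuming neutrality. The Control Lemma of~\cite{BM24} is adapted from their work.

The closest recent work is that of Chernulich and Yenmez~\cite{CY26}, in which agents report rankings of single goods. Their Theorem~1 has a short proof, and characterizes picking sequences by neutrality, an object-wise form of monotonicity, and the requirement that every good be allocated. Combining it with further results, they show that a rule that allocates every good is strategy-proof, non-bossy, and neutral exactly when it is a serial-quota mechanism~\cite[Proposition~8]{CY26}. This is a counterpart of the lexicographic stage of~\cite{BM24}. It covers neither general preferences over bundles nor unallocated goods, both of which Theorem~\ref{thm:main} allows. Our proof treats these from the start, and has no separate stage for lexicographic preferences or for picking sequences.

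\section{The Ordinal Model}\label{sec:model}

There is a set $\MM$ of $m$ goods and a set $\NN=\{1,\ldots,n\}$ of agents. A \emph{bundle} is a subset of $\MM$.

\subsection{Preferences}

A \emph{strict preference} $\preceq$ is a linear order on the bundles, and we write $S\succ T$ when $T\preceq S$ and $S\neq T$. It is \emph{monotone} if $S\supsetneq T$ implies $S\succ T$. All preferences in this paper are strict and monotone.

For a permutation $\pi$ of $\MM$, the preference $\preceq^\pi$ is defined by $\pi(S)\preceq^\pi\pi(T)\iff S\preceq T$. A class of preferences is \emph{permutations-closed} if it contains $\preceq^\pi$, for every $\pi$, whenever it contains $\preceq$.

\begin{definition}[Lexicographic preferences]
Let $e=(e_1,\ldots,e_m)$ be an ordering of $\MM$. In the \emph{lexicographic preference} $\preceq_e$, distinct bundles satisfy $S\succ_e T$ when the earliest good that lies in exactly one of them lies in $S$. A \emph{prefix} of $e$ is a set $\{e_1,\ldots,e_k\}$ with $0\le k\le m$.
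\end{definition}

We say that an agent \emph{reports $e$} when she reports $\preceq_e$. Writing $\pi e=(\pi(e_1),\ldots,\pi(e_m))$, we have $\preceq_e^\pi\;=\;\preceq_{\pi e}$. We need two immediate consequences of the definition.

\begin{claim}\label{claim:lex}
Let $e$ be an ordering of $\MM$ and let $R$ be a prefix of $e$.
\begin{enumerate}
\item[(a)] If $Z\succ_e R$, then $Z\supsetneq R$.
\item[(b)] If the two goods following $R$ in $e$ are $x$ and then $y$, the only bundle of size $|R|+1$ that is preferred to $R\cup\{y\}$ is $R\cup\{x\}$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) The earliest good on which $Z$ and $R$ differ lies in $Z\setminus R$. It therefore comes after all of $R$, so $Z\supsetneq R$.

(b) Let $Z\succ_e R\cup\{y\}$. The earliest good on which the two bundles differ is either $x$, in which case $Z\supseteq R\cup\{x\}$, or a good after $y$, in which case $Z\supsetneq R\cup\{y\}$ and $Z$ is too large.
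\end{proof}

\subsection{Mechanisms}

An \emph{allocation} is a tuple $A=(A_1,\ldots,A_n)$ of pairwise disjoint bundles, which need not cover $\MM$. We write $\pi(A)=(\pi(A_1),\ldots,\pi(A_n))$. Given a class $\PP$ of preferences, a \emph{profile} is a tuple $P=(\preceq_1,\ldots,\preceq_n)\in\PP^n$. An \emph{allocation mechanism} $f$ maps each profile $P$ to an allocation $f(P)$, in which agent $i$ receives $f_i(P)$.

\begin{definition}[Truthfulness and non-bossiness]
Let $P$ and $P'$ range over the pairs of profiles that differ only in the report of one agent $i$, whose report in $P$ is $\preceq_i$. The mechanism $f$ is \emph{truthful} if $f_i(P')\preceq_i f_i(P)$ for all such pairs. It is \emph{non-bossy} if $f_i(P')=f_i(P)$ implies $f(P')=f(P)$ for all such pairs.
\end{definition}

\begin{definition}[Neutrality]
A mechanism $f$ on a permutations-closed class is \emph{neutral} if $f(\preceq_1^\pi,\ldots,\preceq_n^\pi)=\pi(f(\preceq_1,\ldots,\preceq_n))$ for every profile and every permutation $\pi$ of $\MM$.
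\end{definition}

Let $I_e$ denote the \emph{identical profile} in which every agent reports $e$. A neutral mechanism satisfies
\begin{equation}\label{eq:neutral}
f(I_{\pi e})=\pi(f(I_e))\qquad\text{for every ordering $e$ and every permutation $\pi$.}
\end{equation}

\subsection{Serial-Quota Mechanisms}

\begin{definition}[Serial-quota mechanism]
Fix an order of the agents and non-negative integer \emph{quotas} $q_1,\ldots,q_n$ with $\sum_i q_i\le m$. The corresponding \emph{serial-quota mechanism} serves the agents in this order. It gives agent $i$ the bundle she ranks highest among those that consist of at most $q_i$ goods not given to earlier agents.
\end{definition}

At least $q_i$ goods remain at the turn of agent $i$, and preferences are strict and monotone, so she receives exactly $q_i$ goods. The position of an agent with quota zero does not affect the mechanism.

\section{A Characterization for Strict Ordinal Preferences}\label{sec:char}

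This section contains the complete proof of the characterization.

\mainthm*

In Sections~\ref{sec:mono}--\ref{sec:blocks}, $\PP$ is a class of strict and monotone preferences that contains the lexicographic ones, and $f$ is a truthful and non-bossy mechanism on $\PP$ that satisfies~\eqref{eq:neutral}.

\subsection{Monotonicity}\label{sec:mono}

We state monotonicity in terms of the bundles that an agent can actually receive. Call a bundle \emph{attainable} for agent $i$ if $f$ gives it to her at some profile.

\begin{definition}[Push-up]
Let $P=(\preceq_1,\ldots,\preceq_n)$ and $A=f(P)$. A profile $P'=(\preceq'_1,\ldots,\preceq'_n)$ is a \emph{push-up} of $P$ if every agent $i$ satisfies
\begin{equation}\label{eq:pushup}
Z\succ'_i A_i\ \Longrightarrow\ Z\succ_i A_i\qquad\text{for every bundle $Z$ attainable for $i$.}
\end{equation}
\end{definition}

By Claim~\ref{claim:lex}(a) and the monotonicity of $\preceq_i$, condition~\eqref{eq:pushup} holds whenever agent $i$ reports in $P'$ an ordering that has $A_i$ as a prefix.

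\begin{lemma}[Monotonicity]\label{lem:mono}
If $P'$ is a push-up of $P$, then $f(P')=f(P)$.
\end{lemma}

\begin{proof}
Let $A=f(P)$, and move from $P$ to $P'$ one agent at a time. Suppose that the outcome is $A$ just before agent $i$ switches from $\preceq_i$ to $\preceq'_i$, and let $Z$ be her bundle just after. If $Z\neq A_i$, truthfulness after the switch gives $Z\succ'_i A_i$. Then $Z\succ_i A_i$ by~\eqref{eq:pushup}, which contradicts truthfulness before the switch. Hence $Z=A_i$, and by non-bossiness the outcome is still $A$.
\end{proof}

\subsection{Constant Quotas}\label{sec:quota}

\begin{lemma}[Constant quotas]\label{lem:quota}
There are integers $q_1,\ldots,q_n$ such that $|f_i(P)|=q_i$ for every agent $i$ and every profile $P\in\PP^n$.
\end{lemma}

\begin{proof}
Fix an ordering $e$, and let $A=f(I_e)$ and $q_i=|A_i|$. Let $B=f(P)$ for an arbitrary profile $P$. For each $i$, map $\min\{|A_i|,|B_i|\}$ goods of $A_i$ injectively into $B_i$. The sets $A_i$ are pairwise disjoint, and so are the sets $B_i$, so these maps extend to a single permutation $\pi$ of $\MM$. For each $i$, one of $\pi(A_i)$ and $B_i$ now contains the other, so some ordering has both as prefixes. Let $Q$ be the profile in which each agent reports such an ordering.

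By~\eqref{eq:neutral}, $f(I_{\pi e})=\pi(A)$. Thus $Q$ is a push-up of both $P$ and $I_{\pi e}$, and Lemma~\ref{lem:mono} gives $B=f(Q)=\pi(A)$. In particular, $|B_i|=q_i$.
\end{proof}

From now on, it suffices to check~\eqref{eq:pushup} for bundles $Z$ of size $q_i$.

\subsection{Identical Lexicographic Preferences}\label{sec:blocks}

The idea of the next lemma can be seen with two agents and three goods. Suppose that at identical profiles agent~1 receives the first and third goods, and agent~2 the second. Then agent~2 receives $x$ when both report $(z,x,y)$, while agent~1 receives $x$ when both report $(x,y,z)$. This is impossible, because the profile in which agent~1 reports $(z,x,y)$ and agent~2 reports $(x,y,z)$ is a push-up of both.

\begin{lemma}[Consecutive blocks]\label{lem:blocks}
For every ordering $e$, each bundle of $f(I_e)$ consists of goods that are consecutive in $e$, and all allocated goods precede all unallocated goods.
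\end{lemma}

\begin{proof}
Let $A=f(I_e)$ and suppose that the statement fails. Then there are an agent $i$ and goods $x\notin A_i$ and $y\in A_i$, with $x$ preceding $y$ in $e$, such that
\begin{center}
(i) $x$ is unallocated, \qquad or \qquad (ii) some $z\in A_i$ precedes $x$.
\end{center}
Let $B\neq A$ be obtained from $A$ by exchanging $x$ and $y$. In case~(i), let $\pi$ be the transposition of $x$ and $y$. In case~(ii), let $\pi$ be the cycle $z\mapsto x\mapsto y\mapsto z$, which takes $\{z,y\}$ to $\{z,x\}$ and $x$ to $y$. In both cases $\pi(A)=B$, so $f(I_{\pi e})=B$ by~\eqref{eq:neutral}. In case~(i), $y$ is unallocated in $B$. In case~(ii), $x=\pi(z)$ precedes $y=\pi(x)$ in $\pi e$. Therefore, for both $d=e$ and $d=\pi e$,
\begin{equation}\label{eq:before}
\text{if $y$ is allocated in $f(I_d)$, then $x$ precedes $y$ in $d$.}
\end{equation}

For each agent $j$, let $R_j=A_j\setminus\{x,y\}=B_j\setminus\{x,y\}$. Let $Q$ be a profile in which each agent $j$ reports an ordering that begins with the goods of $R_j$, followed by $x$ and then $y$. We show that $Q$ is a push-up of $I_d$ for both choices of $d$. No agent holds both $x$ and $y$ in $A$ or in $B$, so $f_j(I_d)$ is one of $R_j$, $R_j\cup\{x\}$, and $R_j\cup\{y\}$. The first two are prefixes of the report of $j$ in $Q$, so~\eqref{eq:pushup} holds for them. For the third, Lemma~\ref{lem:quota} and Claim~\ref{claim:lex}(b) leave only $Z=R_j\cup\{x\}$ to be checked, and $R_j\cup\{x\}\succ_d R_j\cup\{y\}$ by~\eqref{eq:before}.

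Lemma~\ref{lem:mono} now gives $A=f(Q)=B$, a contradiction.
\end{proof}

\subsection{Main Characterization Result}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Only if.} Let $f$ be truthful, non-bossy, and neutral, and let $q_1,\ldots,q_n$ be given by Lemma~\ref{lem:quota}. Apply Lemma~\ref{lem:blocks} to one ordering, and number the agents in the order of their blocks, with the agents of quota zero last. At this identical profile, agent~1 receives the first $q_1$ goods, agent~2 the next $q_2$ goods, and so on. By~\eqref{eq:neutral}, the same is true at $I_e$ for every ordering $e$.

Fix a profile $P=(\preceq_1,\ldots,\preceq_n)$, and let $S$ be the outcome at $P$ of the serial-quota mechanism with order $1,\ldots,n$ and quotas $q_1,\ldots,q_n$. Let $e$ list the goods of $S_1$, then those of $S_2$, and so on, with the unallocated goods last. Then $f(I_e)=S$. Suppose that $|Z|=q_i$ and $Z\succ_i S_i$. Agent $i$ did not take $Z$ at her turn, so $Z$ contains a good of $S_1\cup\cdots\cup S_{i-1}$. This good precedes every good of $S_i$ in $e$, so $Z\succ_e S_i$. Hence $P$ is a push-up of $I_e$, and Lemma~\ref{lem:mono} gives $f(P)=S$.

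\smallskip
\emph{If.} In a serial-quota mechanism, the goods that remain at the turn of an agent do not depend on her report, and a truthful report gives her the best bundle of them within her quota. So the mechanism is truthful. If she changes her report and keeps her bundle, the earlier agents are unaffected and the later agents face the same goods as before. So the mechanism is non-bossy. Finally, if $T$ is the best subset of $X$ of size at most $q$ under $\preceq$, then $\pi(T)$ is the best subset of $\pi(X)$ of size at most $q$ under $\preceq^\pi$. Applying this turn by turn shows that the mechanism is neutral.
\end{proof}

\section{Implications for Neutrality}\label{sec:implications}

The proof uses neutrality only at the $m!$ identical lexicographic profiles, which gives a slightly stronger statement.

\begin{corollary}\label{cor:weak}
Let $\PP$ be a class of strict and monotone preferences that contains all lexicographic preferences and is not necessarily permutations-closed. Every truthful and non-bossy allocation mechanism on $\PP$ that satisfies~\eqref{eq:neutral} is a serial-quota mechanism.
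\end{corollary}

\begin{proof}
Lemmas~\ref{lem:mono}--\ref{lem:blocks} were proved under exactly these assumptions, and the ``only if'' part of the proof of Theorem~\ref{thm:main} uses no others.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ABCM17}
G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis.
Truthful allocation mechanisms without payments: Characterization and implications on fairness.
In \emph{Proceedings of the ACM Conference on Economics and Computation (EC)}, 2017.

\bibitem{BM24}
M.~Babaioff and N.~Manaker Morag.
On truthful mechanisms without Pareto-efficiency: Characterizations and fairness.
arXiv:2411.11131, 2024.

\bibitem{CY26}
A.~Chernulich and M.~B.~Yenmez.
Who picks first? Compensatory fairness when equal division is impossible.
arXiv:2611.09685, 2026.

\bibitem{Hatfield09}
J.~W.~Hatfield.
Strategy-proof, efficient, and nonbossy quota allocations.
\emph{Social Choice and Welfare}, 33(3):505--515, 2009.

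\bibitem{HL15}
H.~Hosseini and K.~Larson.
Strategyproof quota mechanisms for multiple assignment problems.
arXiv:1507.07064, 2015.

\bibitem{Maskin99}
E.~Maskin.
Nash equilibrium and welfare optimality.
\emph{Review of Economic Studies}, 66(1):23--38, 1999.

\bibitem{Papai00}
S.~P\'apai.
Strategyproof multiple assignment using quotas.
\emph{Review of Economic Design}, 5(1):91--105, 2000.

\bibitem{Papai01}
S.~P\'apai.
Strategyproof and nonbossy multiple assignments.
\emph{Journal of Public Economic Theory}, 3(3):257--271, 2001.

\bibitem{Svensson99}
L.-G.~Svensson.
Strategy-proof allocation of indivisible goods.
\emph{Social Choice and Welfare}, 16(4):557--567, 1999.

\end{thebibliography}

\end{document}
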